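# THE BIAS OF A FLAT-TOP KERNEL AT ONE POINT DETECTS GLOBAL ANALYTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- With a smooth flat-top kernel, the bias of the Nadaraya–Watson estimator is smaller than every power of the bandwidth wherever the regression function and the design density are locally smooth. We ask what a still smaller bias says about these functions elsewhere. If the bias at a single point is $O(e^{-a/h})$, then the centered and design-weighted regression function, symmetrized about that point, is holomorphic in a strip of half-width $a/c$ around the whole real line. Here $c$ is the radius of the flat top, and the width is sharp. We also show that a flat top is necessary for an exponential bias when the function is locally analytic but not entire. A unique continuation theorem locates the logarithmic bandwidths at which the estimator stops being local: they are those with $\sum h_n/n=\infty$. The results hold for each individual regression function, with i.i.d. or strongly mixing data.

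**Key-Words:**

- *flat-top kernel; converse theorem; autoregression; Mellin transform; quasi-analyticity.*

**AMS Subject Classification:**

- 62G08, 41A27, 40E05.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be identically distributed pairs with $E|Y_1|<\infty$. Write $f$ for the density of $X_1$ and $r(x)=E[Y_1|X_1=x]$. The pairs may be independent, or they may come from an autoregression with $Y_t=X_{t+1}$. The Nadaraya–Watson estimator of $r$ is

$$\hat r(x):=\frac{\sum_{i=1}^n Y_iK_h(X_i-x)}{\sum_{i=1}^nK_h(X_i-x)},\qquad K_h(y):=\frac1hK\Big(\frac yh\Big).\tag{1.1}$$

McMurry and Politis [14] take for $K$ a kernel whose Fourier transform is smooth and equal to 1 near the origin. Such a kernel has unbounded support, yet they show that its bias behaves locally. If $f$ and $r$ are infinitely differentiable near $x$, the bias is $o(h^k)$ for every $k$, however rough these functions are elsewhere.

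In this paper we reverse the question. Given the rate at which the bias vanishes at one point, what can be said about $f$ and $r$ away from that point? By [14], a polynomial rate says nothing. We show that an exponential rate forces analyticity along the entire line, in a strip of explicit width, of the only function on which the bias depends. A single corner, at any distance from $x$, therefore rules out an exponential rate unless it is cancelled by its mirror image in $x$. For the bandwidth $h_n=\kappa/\log n$ this gives the exact exponent of convergence of $\hat r(x)$ in the usual analytic models.

Sections 2 and 3 contain definitions and earlier work. The converse theorems for the bias are stated in Section 4. They are applied to i.i.d. data in Section 5 and to dependent data in Section 6. Section 7 gives examples, and the proofs are in Section 8.

## 2. INFINITE ORDER KERNELS AND THE FLAT RADIUS

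**Definition 2.1.** Let $\lambda$ be a real, even Schwartz function with $\lambda(0)=1$ and $\lambda^{(j)}(0)=0$ for all $j\ge1$. Then

$$K(u)=\frac1{2\pi}\int_{-\infty}^\infty\lambda(s)e^{-isu}\,ds$$

is an *infinite order kernel*. Its *flat radius* is $c:=\max\{t\ge0:\lambda=1\text{ on }[0,t]\}$. If $c>0$, it is a *flat-top kernel*.

All kernels below satisfy this definition. It includes the kernel constructed in [14]. Nothing is assumed about the shape of $\lambda$ beyond $c$.

Under global analyticity assumptions, kernels with a flat top have exponentially small bias and give squared error of order $(\log n)/n$; see Davis [5], Golubev and Levit [6], and Politis and Romano [16]. The converse results known to us start from a global norm of the error. This is so for Bernstein's theorem in approximation theory, for the maxisets of Bertin and Rivoirard [1], and for the characterization of the parametric rate by Chacón, Montanero and Nogales [4].

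The effect of distant singularities was studied by Politis [15], and Skorski [17] bounded the worst-case bias below in terms of the tails of $K$. In numerical analysis, Tadmor and Tanner [18] and Tanner [19] reduce this effect by changing the shape of the kernel with the resolution. The tails of a fixed flat-top kernel are limited by theorems of Ingham [8] and Beurling (see Koosis [9]). Those theorems imply that an exponential rate fails for *some* locally analytic function, since one can put an unfavorable perturbation under the tail. They leave open whether the oscillating tail can cancel against a given function. Our results exclude this for every function.

The problem is a Tauberian one for a Mellin convolution. The standard remainder theorems (Korevaar [10]) require lower bounds on the transform of the kernel. Here that transform can have infinitely many zeros.

## 3. BACKGROUND AND NOTATION

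Put $g:=rf$, and let $\hat g(x)$ and $\hat f(x)$ be the numerator and denominator of (1.1), each divided by $n$.

**Assumption 1.** $f(x)>0$, and $f$ and $r$ are infinitely differentiable near $x$.

Define

$$G_x(y):=\tfrac12\Big\{[r(x+y)-r(x)]f(x+y)+[r(x-y)-r(x)]f(x-y)\Big\}.$$

Since $K$ is even,

$$b_x(h):=E\hat g(x)-r(x)E\hat f(x)=\int K_h(y)G_x(y)\,dy .$$

We call $b_x$ the bias, because

$$\hat f(x)\,[\hat r(x)-r(x)]=b_x(h)+Z_n,\tag{3.1}$$

where $Z_n$ is the centered average of the variables $(Y_i-r(x))K_h(X_i-x)$. The bias at $x$ can carry information only about $G_x$.

Call a function $G$ *admissible* if it is real, even, integrable, infinitely differentiable near 0, and $G(0)=0$. Under Assumption 1, $G_x$ is admissible. For admissible $G$ write $b(h):=\int K_hG$.

Let $S_\rho:=\{y\in\mathbb C:|\operatorname{Im}y|<\rho\}$. A function on $\mathbb R$ *extends to* $S_\rho$ if it agrees almost everywhere with a function holomorphic there. Let $\bar\rho$ be the supremum of the $\rho$ for which $G$ extends to $S_\rho$. Let $\underline\rho\le\bar\rho$ be the supremum of those for which the extension is also bounded by a polynomial in $|y|$. Empty suprema are 0. For $G_x$ we write $\bar\rho_x$ and $\underline\rho_x$. The two numbers coincide in all the examples of Section 7.

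## 4. CONVERSE THEOREMS FOR THE BIAS

Our main result is part (a) of the following theorem. Part (b) is the familiar direct estimate, and it shows that (a) is sharp.

**Theorem 4.1.** *Let $K$ have flat radius $c>0$, let $G$ be admissible, and let $a>0$.*

*(a) If $b(h)=O(e^{-a/h})$ as $h\to0$, then $G$ extends to $S_{a/c}$.*

*(b) If $a<c\underline\rho$, then $b(h)=O(e^{-a/h})$.*

*Consequently,*

$$c\,\underline\rho\;\le\;-\limsup_{h\to0}h\log|b(h)|\;\le\;c\,\bar\rho .\tag{4.1}$$

In (a), $G$ is assumed only to be integrable outside a neighborhood of the origin. When $\underline\rho=\bar\rho$, (4.1) is an exact formula, in which the kernel enters only through $c$. When $\underline\rho<\bar\rho$, we obtain only the two bounds.

One may next ask whether the flat top is needed, or whether vanishing moments are enough.

**Theorem 4.2.** *Let $K$ be an infinite order kernel with $c=0$, and let $G$ be admissible and analytic near 0. If $b(h)=O(e^{-a/h})$ for some $a>0$, then $G$ extends to an entire function.*

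Thus an infinite order kernel that has exponential bias for even one locally analytic, non-entire $G$ must be a flat-top kernel.

Global information is already present at certain subexponential rates. Let

$$A_k:=\sup_{h>0}\,|b(h)|^{1/k}/h,\qquad k\ge1,$$

so that $A_k^k$ is the best constant in the bound $b(h)=O(h^k)$.

**Theorem 4.3.** *Let $K$ be a flat-top kernel, let $G$ be admissible, and suppose that $\sum_k1/A_k=\infty$. If $G$ vanishes almost everywhere on some open interval, then it vanishes almost everywhere on $\mathbb R$.*

The symmetrization in $G_x$ disappears when $x$ ranges over an interval, however short.

**Theorem 4.4.** *Let $f$ and $r$ be infinitely differentiable on an open interval $I$ on which $r$ is not constant. Let $K$ have flat radius $c>0$, and let $a>0$. If $b_x(h)=O(e^{-a/h})$ for each $x\in I$, not necessarily uniformly, then both $f$ and $g$ extend to $S_{a/c}$.*

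**Remark 4.1.** The hypotheses at the origin cannot simply be dropped. Let $\lambda$ define a flat-top kernel, and let $b_0$ be its bias for $G_0(y)=y^2e^{-y^2}$. By Theorem 4.1(b), $b_0(h)=O(e^{-a/h})$ for every $a$.

(i) Take

$$\lambda^*(s)=e\sum_{k\ge0}\frac{(-1)^k}{k!}\lambda(e^ks),\qquad G(y)=\sum_{l\ge0}\frac{G_0(e^ly)}{l!}.$$

These are an infinite order kernel and an admissible function. The bias is $e\sum_{k,l}(-1)^kb_0(e^{k+l}h)/(k!\,l!)=e\,b_0(h)$. But the Taylor coefficient of $y^{2j}$ in $G$ is $\pm\exp(e^{2j})/(j-1)!$, so $G$ is not analytic. Hence Theorem 4.2 needs local analyticity, whereas with a flat top local analyticity is a conclusion.

(ii) For an integer $q\ge3$, take

$$\lambda^*(s)=\frac{\lambda(s)+2^q\lambda(s/2)}{1+2^q},\qquad G(y)=-\sum_{l\ge1}(-2^{-q})^lG_0(2^ly).$$

The kernel has a flat top, $G\in C^{q-1}$, and the bias telescopes to $b_0(h)/(1+2^q)$. The Mellin transform of $G$ is $\frac12\Gamma(1-z/2)/(1+2^{q-z})$. It has non-real poles, so by Lemma 8.1 below $G$ is not infinitely differentiable near 0. Hence no finite order of smoothness suffices in Theorem 4.1(a).

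## 5. THE ESTIMATOR FOR I.I.D. DATA

The theorems of Section 4 concern the bandwidths that aim at nearly parametric rates. Some regularity of $h_n$ is needed, since an arbitrary sequence could be placed on zeros of $b_x$. We do not treat data-driven bandwidths, or kernels whose shape changes with $n$.

**Assumption 2.** $h=h_n\to0$. For large $n$, $h_n$ is nonincreasing and $h_n(\log n)^D$ is nondecreasing for some $D>0$.

**Assumption 3.** The pairs are i.i.d., and $\sigma^2(u):=\operatorname{var}[Y_1|X_1=u]$ is continuous and positive at $x$. For some $\delta>2$, $E|Y_1|^\delta<\infty$ and $E[|Y_1|^\delta\,|X_1=u]$ is bounded near $x$.

**Lemma 5.1.** *Let Assumptions 1–3 hold, and let $0<\gamma<1/2$. Then $\hat r(x)-r(x)=O_p(n^{-\gamma})$ if and only if*

$$\sup_{h_n\le h\le h_{n-1}}|b_x(h)|=O(n^{-\gamma}).\tag{5.1}$$

*If $\sqrt{nh_n}\,b_x(h_n)\to0$, then*

$$\sqrt{nh_n}\,[\hat r(x)-r(x)]\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2(x)}{f(x)}\int K^2\Big).\tag{5.2}$$

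Let $\gamma_x$ be the supremum of the $\gamma\in(0,1/2)$ with $\hat r(x)-r(x)=O_p(n^{-\gamma})$. Thus (5.2) implies $\gamma_x=1/2$, while $\gamma_x=0$ means that no polynomial rate holds.

**Theorem 5.1.** *Let Assumptions 1 and 3 hold, and let $h_n=\kappa/\log n$. If $c>0$, then*

$$\min\{1/2,\;c\underline\rho_x/\kappa\}\le\gamma_x\le\min\{1/2,\;c\bar\rho_x/\kappa\},$$

*and (5.2) holds for $\kappa<2c\underline\rho_x$ and fails for $\kappa>2c\bar\rho_x$. If $c=0$ and $G_x$ is analytic near 0 but does not extend to an entire function, then $\gamma_x=0$.*

The next theorem locates the boundary between local and global behavior.

**Theorem 5.2.** *Let $h_n$ satisfy Assumption 2, and consider models satisfying Assumptions 1 and 3.*

*(a) If $\sum h_n/n<\infty$, there is a flat-top kernel for which (5.2) holds in every model with $f$ and $r$ analytic near $x$.*

*(b) If $\sum h_n/n=\infty$, then for every flat-top kernel, $\gamma_x=0$ in every model where $G_x$ vanishes on an open interval but not almost everywhere. Moreover, if $\gamma_x>0$ in two models whose functions $G_x$ agree on an open interval, then those functions agree almost everywhere.*

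**Remark 5.1.** Part (b) covers every design with bounded support, except at points where $G_x=0$ almost everywhere. Take such a design, with $f$ and $r$ analytic near $x$, and let $h_n=(\log n)^{-1}(\log\log n)^{-p}$. For $p>1$ a suitable kernel gives (5.2). For $p\le1$ no flat-top kernel gives any polynomial rate.

## 6. DEPENDENT DATA AND NONPARAMETRIC AUTOREGRESSION

The bias depends only on the law of one pair, so dependence affects only the fluctuations in (3.1). For logarithmic bandwidths a crude bound on them is enough.

**Assumption 4.** The pairs are stationary with strong mixing coefficients $\alpha(i)$. For some $\delta>2$, $E|Y_1|^\delta<\infty$ and $\sum_i\alpha(i)^{1-2/\delta}<\infty$.

**Theorem 6.1.** *With Assumption 4 in place of Assumption 3, the statements about $\gamma_x$ in Theorems 5.1 and 5.2 remain true, and $\gamma_x=1/2$ in Theorem 5.2(a). The statements about (5.2) remain true whenever $\sqrt{nh_n}\,Z_n\xrightarrow{\mathcal D}N(0,\sigma^2(x)f(x)\int K^2)$.*

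Conditions for this last limit are given in [14, Lemma 5.2]. In a Gaussian autoregression the design density is automatically entire, and the conclusion falls on $r$ alone.

**Corollary 6.1.** *Let $X_t=r(X_{t-1})+\epsilon_t$, where the $\epsilon_t$ are $N(0,1)$ and independent of the past, and let the pairs $(X_t,X_{t+1})$ satisfy Assumption 4. Let $c>0$, $h_n=\kappa/\log n$ and $0<\gamma<1/2$. Suppose that $\hat r(x)-r(x)=O_p(n^{-\gamma})$ at each point of an open interval on which $r$ is infinitely differentiable and not constant. Then $r$ agrees almost everywhere with a function that is real analytic on all of $\mathbb R$ and meromorphic in $S_{\gamma\kappa/c}$.*

## 7. EXAMPLES

In this section $K$ is any flat-top kernel, $h_n=\kappa/\log n$, and the errors are standard normal.

The first regression function simulated in [14] is $r(u)=u+4e^{-2u^2}/\sqrt{2\pi}$. With the standard normal design, $\underline\rho_x=\infty$, so (5.2) holds for every $\kappa$. Now truncate the design to $[-M,M]$, or make it uniform there, and let $|x|<M$. Then $G_x$ has compact support and is not zero. Indeed, for $x\ne0$ only one of its two terms survives on $(M-|x|,M+|x|)$, and $G_0(y)$ is a nonzero multiple of $(e^{-2y^2}-1)f(y)$. Hence $\gamma_x=0$, however large $M$ is.

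Next take $r(u)=u$ with the logistic design $f(u)=1/(4\cosh^2(u/2))$. For $x\neq0$ the poles of $f$ at $\pm i\pi$ give $\underline\rho_x=\bar\rho_x=\pi$. Thus $\gamma_x=\min\{1/2,c\pi/\kappa\}$, although $r$ is linear.

Finally, consider the autoregression with $r(u)=\theta\tanh(\beta u)$, where $0<\theta\le\beta$. It is geometrically mixing by Doeblin's condition. The poles of $r$ nearest the real line are $\pm i\eta$, with $\eta=\pi/(2\beta)$. They are not zeros of $f$, because $\operatorname{Re}f(i\eta)$ is a positive multiple of $E[e^{-r(X_1)^2/2}\cos(\eta r(X_1))]>0$. Therefore

$$\gamma_x=\min\Big\{\frac12,\frac{c\pi}{2\beta\kappa}\Big\}\qquad\text{for every }x\ne0 .$$

The exponent does not improve as $x$ moves away from the transition, even though the radius of convergence of $r$ at $x$ tends to infinity.

## 8. TECHNICAL PROOFS

We write $z=\xi+i\tau$. For $\xi\ge0$ let $\psi=\pi/2-|\arg z|$, so that $\xi=|z|\sin\psi$. For $\zeta$ on the imaginary axis, $D^+(\zeta,R)$ is the right half of the open disc with center $\zeta$ and radius $R$. A function has *exponential type* if it is bounded by $Ce^{L|z|}$ on $\xi\ge0$. Constants $C$ may change from line to line. We use the Phragmén–Lindelöf theorem in the following form (Boas [3]): a holomorphic function that is $O(e^{L|z|})$ in a closed sector of opening less than $\pi$, and bounded on its sides, is bounded in the sector.

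Define

$$\mathcal G(z)=\int_0^\infty G(y)y^{-z-1}dy,\qquad\mathcal B(z)=\int_0^\infty b(h)h^{-z-1}dh,\qquad m(z)=-\int_0^\infty\lambda'(s)s^{-z}ds,$$

and put $F(z)=\mathcal G(z)\sin(\pi z/2)$. The function $m$ is entire, and $m(0)=1$. On the imaginary axis, $|m|\le C_0:=\int_0^\infty|\lambda'|$ and $|\mathcal G|\le C_1:=\int_0^\infty|G(y)|\,dy/y$. We may assume that $G$ is not almost everywhere zero.

Replacing $\lambda(s)$ by $\lambda(cs)$ replaces $b(h)$ by $b(ch)$. We therefore take $c=1$ in the proofs of Theorems 4.1 and 4.3.

**Lemma 8.1.** *Let $G$ be admissible. Then $\mathcal G$ continues meromorphically to $\xi>-1$, with at most simple poles at $2,4,\dots$ and no others. Thus $F$ is holomorphic there. Moreover,*

$$\mathcal B(z)=\frac2\pi\,\Gamma(z)\sin(\pi z/2)\,m(z)\,\mathcal G(z).\tag{8.1}$$

*On $\Omega=\{\xi\ge0,\ \operatorname{dist}(z,2\mathbb Z)\ge1/2\}$,*

$$|m(z)\mathcal G(z)|\le C|z|^{1/2}(e/|z|)^\xi e^{-\psi|\tau|}\,|\mathcal B(z)|.\tag{8.2}$$

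*If $b(h)=O(e^{-a/h})$, then $mF$ has exponential type, and on $\Omega$*

$$|m(z)\mathcal G(z)|\le C|z|\Big(\frac{\sin\psi}a\Big)^\xi e^{-\psi|\tau|}.\tag{8.3}$$

**Proof of Lemma 8.1:** The integral for $\mathcal G$ converges for $-1\le\xi<2$. Subtracting Taylor polynomials of $G$ on $(0,1)$ gives the continuation.

Let $Q$ be the Taylor polynomial of $G$ of degree less than $k$. For a small $\eta>0$ we have $|G-Q|\le M_k|y|^k+|G|1_{\{|y|>\eta\}}$. Since $\int K_hQ=Q(0)=0$,

$$|b(h)|\le M_kh^k\int|u^kK(u)|\,du+\|G\|_1\sup_{|y|>\eta}|K_h(y)|.\tag{8.4}$$

So $b(h)=O(h^k)$ for every $k$. Also $|b(h)|\le C/h$. Hence $\mathcal B$ is holomorphic for $\xi>-1$.

For $-1<\xi<0$, Fubini's theorem gives $\mathcal B(z)=2\mathcal G(z)\int_0^\infty K(u)u^zdu$. We also have

$$K(u)=-\frac1{\pi u}\int_0^\infty\lambda'(s)\sin(su)\,ds,\qquad\int_0^\infty u^{z-1}\sin(su)\,du=s^{-z}\Gamma(z)\sin\frac{\pi z}2,$$

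and the last integral converges absolutely in this strip. This proves (8.1) there, and it follows for $\xi>-1$ by continuation.

By Stirling's formula, $|\Gamma(z)|\asymp|z|^{\xi-1/2}e^{-\xi-\tau\arg z}$ for $\xi\ge0$ and $|z|\ge1/2$. On $\Omega$, $|\sin(\pi z/2)|\asymp e^{\pi|\tau|/2}$. Together these give (8.2).

Under the last hypothesis, $|b(h)|\le Ch^{-1}e^{-a/h}$ for all $h>0$. Hence, for $\xi\ge0$,

$$|\mathcal B(z)|\le C\,\Gamma(\xi+1)a^{-\xi}\le C(1+\xi)^{1/2}\Big(\frac{\xi}{ea}\Big)^\xi .$$

This gives (8.3). With Stirling's formula it also shows that $mF=\pi\mathcal B/(2\Gamma)$ has exponential type. □

We must now divide (8.3) by $m$, which may have zeros. Say that a nonnegative superharmonic function $P$ on $\xi>0$ has *zero slope* if $\inf P(z)/\xi=0$.

Examples come from the Paley–Wiener theorem. It states that if $M(z)=\int\nu(t)e^{-zt}dt$ converges absolutely for $\xi\ge0$ and is $O(e^{-t_0\xi})$ there, with $t_0$ real, then $\nu=0$ almost everywhere on $(-\infty,t_0)$. Hence $\log(\|\nu\|_1/|M|)$ has zero slope whenever $\nu$ is integrable and 0 is the least point of its support. In particular, when $c=1$,

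$$P_1:=\log(C_0/|m|)\quad\text{has zero slope.}$$

Part (b) of the next lemma is a version of Beurling's minimum principle [2].

**Lemma 8.2.** *(a) Let $P\ge0$ be superharmonic in $D^+(\zeta,4R)$. If $z_0\in D^+(\zeta,3R)$ and $\operatorname{Re}z_0\ge\varepsilon R$, then $\iint_{D^+(\zeta,3R)}P\le C_\varepsilon R^2P(z_0)$.*

*(b) Let $P$ have zero slope. Let $J$ be a set of positive integers, and let $0<w_j\le2^j$ satisfy $\sum_{j\in J}w_j2^{-j}=\infty$. Then along a subsequence of $J$ there are $\tau_j\in[2^j,2^{j+1}]$ with $P(w_j+i\tau_j)=o(w_j)$.*

*(c) A nonnegative superharmonic $P$ on $\xi>0$ has zero slope if and only if $\iint_{D^+(0,R)}P=o(R^3)$ as $R\to\infty$. Hence a sum of two functions of zero slope has zero slope.*

**Proof of Lemma 8.2:** (a) Take $\zeta=0$ and $R=1$. By Schwarz reflection, a fixed conformal map of $D^+(0,4)$ onto the unit disc has derivative bounded away from 0 on $D^+(0,3)$. The point $z_0$ lies in a compact subset of $D^+(0,4)$ depending only on $\varepsilon$. Composing with a Möbius map, we obtain $\phi$ with $\phi(z_0)=0$ and $|\phi'|\ge c_\varepsilon>0$ on $D^+(0,3)$. The mean value inequality for $P\circ\phi^{-1}$ gives $\iint P|\phi'|^2\le\pi P(z_0)$.

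(b) Otherwise, for some $\varepsilon>0$ and all large $j\in J$, we have $P\ge\varepsilon\xi$ on $\Sigma_j=\{w_j+i\tau:2^j\le\tau\le2^{j+1}\}$. Consider the Green potentials

$$U_j(z)=\int_{\Sigma_j}\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|\,|d\zeta|=\frac12\int_{\Sigma_j}\log\Big(1+\frac{4\xi w_j}{|z-\zeta|^2}\Big)|d\zeta| .$$

Each is continuous, harmonic off $\Sigma_j$, and zero on the imaginary axis and at infinity. Extending the integral to the whole vertical line gives $U_j\le2\pi\min\{\xi,w_j\}$. For a given $z$, all but at most three indices $j$ satisfy $\operatorname{dist}(z,\Sigma_j)\ge2^{j-1}$, and for these $U_j(z)\le8\xi w_j2^{-j}$.

For large $N$, choose finitely many $j\in J$, all at least $N$, with $1\le\sum w_j2^{-j}\le2$. The corresponding sum $U=\sum U_j$ satisfies $U\le(6\pi+16)\xi\le35\xi$. By the minimum principle, $P\ge\varepsilon U/35$ throughout the half-plane.

Now fix $z$ and take $N$ large. Then $|z-\zeta|\le3\cdot2^j$ on each $\Sigma_j$, and $U_j(z)\ge\xi w_j2^{-j}/9$. Thus $P(z)\ge\varepsilon\xi/315$ for every $z$, a contradiction.

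(c) Suppose $P$ has zero slope. Apply (b) with $w_j=2^j$ to an arbitrary infinite set $J$, and then (a) with $\zeta=0$ and $R=2^j$. This shows that every subsequence of $8^{-j}\iint_{D^+(0,3\cdot2^j)}P$ has a further subsequence tending to 0, which proves the estimate. Conversely, $P\ge\varepsilon\xi$ is incompatible with the estimate. □

The next lemma turns bounds on $\mathcal G$ into a continuation of $G$. It uses contour integrals in the manner of Lindelöf [11]. For half-plane transforms in uniqueness problems see Malliavin [13], and for multiplicative convolutions of holomorphic functions see Lorson and Müller [12].

**Lemma 8.3.** *Let $G$ be admissible, let $F$ have exponential type, and let $0<\rho<\infty$. Suppose that for each $\psi\in(0,\pi/2)$,*

$$|\mathcal G(z)|\le C_\psi\Big(\frac{\sin\psi}\rho\Big)^\xi e^{-\psi|\tau|}\quad\text{on the rays }\arg z=\pm(\pi/2-\psi).\tag{8.5}$$

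*Then $G$ extends to $S_\rho$.*

**Proof of Lemma 8.3:** It suffices to extend the even function $H(y)=\int_0^y(y-v)G(v)\,dv$, since $H''=G$ almost everywhere. For $\xi=0$, Fubini's theorem gives $\int_0^\infty H(y)y^{-z-3}dy=\mathcal G(z)/[(z+1)(z+2)]$. By Fourier inversion,

$$H(y)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{y^{z+2}\,\mathcal G(z)}{(z+1)(z+2)}\,dz,\qquad y>0.\tag{8.6}$$

Fix $\psi$ and $0<y<\rho/\sin\psi$. Consider the two sectors between the imaginary axis and the rays in (8.5). In each, $y^z\mathcal G(z)$ is holomorphic, grows at most exponentially, and is bounded on the sides. It is therefore bounded, and the path in (8.6) may be moved to the two rays.

For complex $y$ we have $|y^z|=|y|^\xi e^{-\tau\arg y}$. By (8.5), the new integral is holomorphic in

$$\{y:\ 0<|y|<\rho/\sin\psi,\ |\arg y|<\psi\}.$$

Any two of these sectors have a connected intersection containing a real interval, so the extensions agree. Their union is $S_\rho\cap\{\operatorname{Re}y>0\}$. By evenness, $H$ also extends to the left half of $S_\rho$.

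It remains to treat the disc $|y|<\rho$. Put $\theta=\pi/2-\psi$ and $\rho_1=\rho e^{-\theta\tan\theta}$. By (8.5), $\rho_1^zF(z)$ is bounded on the two rays, and hence in the sector $|\arg z|\le\theta$. For $0<y<\rho_1$, close the path along vertical lines on which $\xi$ is an odd integer. On these lines $|\sin(\pi z/2)|\ge1$, so their contribution tends to 0. The residues give

$$H(y)=\sum_{j\ge1}d_jy^{2j+2},\qquad|d_j|\le C|F(2j)|\le C\rho_1^{-2j}.$$

Letting $\theta\to0$ shows that this even series converges for $|y|<\rho$. The disc and the two half-strips cover $S_\rho$. □

**Proof of Theorem 4.1:** (a) We first show that $F$ has exponential type. Let $\ell(z)=\log C_1+\pi|\tau|/2$, so that $\log|F|\le\ell$ on the imaginary axis. The function $u$ equal to $\max\{\log|F|,\ell\}$ for $\xi>0$, and to $\ell$ for $\xi\le0$, is subharmonic in the plane. Since $mF$ has exponential type,

$$u\le C(1+|z|)+P_1\,1_{\{\xi>0\}}.$$

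Average $u$ over the disc with center $z$ and radius $|z|$. Lemma 8.2(c) gives $\log|F(z)|\le C|z|$ for large $|z|$.

Next let $\Lambda(z)=\xi\log(\sin\psi/a)-\psi|\tau|$. This function is continuous and positively homogeneous of degree one. By (8.3),

$$\log|\mathcal G|\le\Lambda+P_1+\log|z|+C\quad\text{on }\Omega.$$

Let $z\to\infty$ along a ray with $0<\psi<\pi/2$. For small fixed $\varepsilon$, the disc with center $z$ and radius $\varepsilon|z|$ eventually lies in $\Omega$. By Lemma 8.2(c), the mean of $P_1$ over this disc is $o(|z|)$. Apply the mean value inequality to $\log|\mathcal G|$, and then let $\varepsilon\to0$. We obtain

$$\log|\mathcal G(z)|\le\Lambda(z)+o(|z|)$$

along the ray. Since $\xi$ is proportional to $|z|$ there, (8.5) holds for every $\rho<a$. Lemma 8.3 completes the proof.

(b) The function $\chi(s)=\lambda(s)-\lambda(s/2)$ vanishes on $[-1,1]$. Put $\Psi(u)=(2\pi)^{-1}\int_1^\infty\chi(s)e^{isu}ds$. Then

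$$b(h)-b(h/2)=2\operatorname{Re}\int h^{-1}\Psi(y/h)G(y)\,dy .$$

Integration by parts gives $|\Psi(u)|\le C_Ne^{-\operatorname{Im}u}(1+|u|)^{-N}$ for $\operatorname{Im}u\ge0$ and all $N$. Since $a<\underline\rho$, the path can be moved to $\operatorname{Im}y=a$. This yields $|b(h)-b(h/2)|\le Ce^{-a/h}$ for $h\le1$. Now sum over $h,h/2,h/4,\dots$ and use $b(0+)=0$. □

**Proof of Theorem 4.2:** Suppose $G(y)=\sum_{j\ge1}g_jy^{2j}$ for $|y|<2\eta$. Then

$$\mathcal G(z)=\sum_{j\ge1}\frac{g_j\eta^{2j-z}}{2j-z}+\int_\eta^\infty G(y)y^{-z-1}dy,$$

so $F$ has exponential type.

Let $u=\log^+(|m|/C_0)$ for $\xi>0$ and $u=0$ otherwise. This function is subharmonic in the plane. Put $t(R)=R^{-1}\sup_{D^+(0,R)}u$. We claim that $t(R)\to\infty$. Otherwise $t(R)\le A$ along a sequence $R\to\infty$. At a fixed $z$, the harmonic measure of the semicircle bounding $D^+(0,R)$ is asymptotic to $4\xi/(\pi R)$. Hence $u(z)\le4A\xi/\pi$. By the Paley–Wiener theorem, $\lambda'=0$ on $(0,e^{-4A/\pi})$, contrary to $c=0$.

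Choose $L$ so that $|F|$ and $|mF|/C_0$ are at most $e^{LR}$ on $D^+(0,4R)$ for every $R\ge1$. On that half-disc, $P=LR-\log|F|$ is superharmonic and $P\ge u\ge0$. The mean value inequality for $u$ gives

$$\iint_{D^+(0,3R)}P\ge\iint_{D^+(0,3R)}u\ge\pi R^3t(R).$$

Let $z$ be the point of modulus $R$ on a fixed ray with $0<\psi<\pi/2$. Lemma 8.2(a) gives $P(z)\ge c_\psi R\,t(R)$, with $c_\psi>0$. Therefore $|z|^{-1}\log|F(z)|\to-\infty$ along the ray. So (8.5) holds for every $\rho$, and Lemma 8.3 applies. □

**Proof of Theorem 4.3:** Suppose that $G$ vanishes on an interval but not almost everywhere. By (8.1), $b\not\equiv0$, so $0<A_k<\infty$. Dilating $G$ multiplies all the $A_k$ by one constant. We may therefore assume one of the following:

(I) 1 is the least positive point of the support of $G$. In this case put $\eta=1$.

(II) 1 belongs to the support of $G$, and $G=0$ on $(1,e^\eta)$ for some $\eta>0$.

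Split the integral for $\mathcal B$ at $h=1/A_k$, and use $|b(h)|\le(A_kh)^k$ on the first part. This gives

$$|\mathcal B(z)|\le\Big(1+\int_0^\infty|b(h)|\frac{dh}h\Big)A_k^\xi,\qquad0\le\xi\le k-1.\tag{8.7}$$

Let $N_j\le\infty$ be the number of $k$ with $A_k\le e^{-1-\eta}2^{j-1}$. The sequence $N_j$ is nondecreasing. Interchanging sums shows that

$$\sum_jN_j2^{-j}\ge C^{-1}\sum_k\min\{1,1/A_k\}=\infty .$$

Put $w_j=\min\{N_j-1,2^{j-1}\}$ and $J=\{j:w_j\ge j^2\}$. Then $\sum_Jw_j2^{-j}=\infty$. For each $j\in J$ some $k\ge w_j+1$ satisfies $A_k\le e^{-1-\eta}2^{j-1}$. By (8.2) and (8.7),

$$|m(z)\mathcal G(z)|\le C2^{j/2}e^{-\eta\xi}\qquad\text{for }0\le\xi\le w_j,\ \ 2^{j-1}\le\tau\le2^{j+2}.\tag{8.8}$$

In case (I), $\log(C_1/|\mathcal G|)$ has zero slope. By Lemma 8.2(c), so does $\log(C_0C_1/|m\mathcal G|)$. But (8.8) shows that this function is at least $\eta w_j-O(j)$ on $\Sigma_j$. Since $w_j\ge j^2$, this contradicts Lemma 8.2(b).

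In case (II), write $\mathcal G=\mathcal G_-+\mathcal G_+$, corresponding to $y<1$ and $y>e^\eta$. Then $|\mathcal G_+|\le C_1e^{-\eta\xi}$ for $\xi\ge0$. The function $\mathcal G_-$ is holomorphic for $\xi<2$ and equals $\mathcal G-\mathcal G_+$ for $\xi>-1$. Hence it is holomorphic in the upper half-plane. Since $G$ is real, $|\mathcal G_-(-\bar z)|=|\int_0^\infty G(e^{-t})e^{-zt}dt|$, and therefore

$$P_2(z):=\log\big(C_1/|\mathcal G_-(-\bar z)|\big)$$

has zero slope. Apply Lemma 8.2(b) to $P_1+P_2$, and then Lemma 8.2(a) with $\zeta=i\tau_j$ and $R=w_j$. Along a subsequence of $J$,

$$\iint_{D^+(i\tau_j,w_j)}(P_1+P_2)=o(w_j^3).\tag{8.9}$$

Consider the subharmonic functions

$$v_j(\zeta)=w_j^{-1}\log|\mathcal G_-(i\tau_j+w_j\zeta)|,\qquad|\zeta|<1 .$$

By (8.9), $v_j\to0$ in $L^1$ of the left half-disc. On $D^+(i\tau_j,w_j)$, (8.8) and the bound on $\mathcal G_+$ give $|\mathcal G_-|\le C2^{j/2}e^{-\eta\xi+P_1}$. Hence on the right half-disc

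$$v_j(\zeta)\le-\eta\operatorname{Re}\zeta+\varepsilon_j(\zeta),\qquad\varepsilon_j\to0\text{ in }L^1 .$$

Choose $\zeta_j$ in the left half-disc with $|\zeta_j|<1/8$ and $v_j(\zeta_j)\to0$. The disc of radius $1/2$ about $\zeta_j$ contains the disc $|\zeta-1/4|<1/8$, on which $\operatorname{Re}\zeta>1/8$. The mean value inequality gives $v_j(\zeta_j)\le-\eta/128+o(1)$, a contradiction. □

**Proof of Theorem 4.4:** Shrink $I$ to a bounded interval on which $r'\ne0$. By Theorem 4.1(a), each $G_x$ with $x\in I$ extends to $S_{a/c}$. Fix a rectangle $Q=\{|\operatorname{Re}y|<N,\ |\operatorname{Im}y|<\rho\}$ with $\rho<a/c$.

The map $x\mapsto G_x$ is continuous into $L^1(\mathbb R)$. By Montel's theorem, the sets $\{x\in I:\sup_Q|G_x|\le l\}$, $l=1,2,\dots$, are closed in $I$. They cover $I$, so by Baire's theorem one of them contains an open interval $I'$. Montel's theorem also shows that $G_x(y)$ is jointly continuous on $I'\times Q$.

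Let $\mathcal A$ be the space of distributions on $I'\times(-N,N)$ of the form $\partial_x^kW$, where $k\ge0$ and $W$ is continuous on $I'\times Q$ and holomorphic in $y$. This vector space is preserved by $\partial_x$, by $\partial_y$, and by multiplication by smooth functions of $x$. Each of its elements has an $x$-antiderivative in $\mathcal A$.

Write $G_x(y)=U-r(x)V$, where

$$U=\tfrac12[g(x+y)+g(x-y)],\qquad V=\tfrac12[f(x+y)+f(x-y)].$$

Both are annihilated by $\Box=\partial_x^2-\partial_y^2$. With $q=|r'|^{1/2}$,

$$\Box(U-rV)=-r''V-2r'\partial_xV=\mp2q\,\partial_x(qV).$$

Hence $\partial_x(qV)\in\mathcal A$. So $V-p(x)w(y)\in\mathcal A$ for some distribution $w$, where $p=1/q$. Applying $\Box$ gives $pw''-p''w\in\mathcal A$. Integrate this against a test function $\varphi(x)$ with $\int\varphi p=1$. We find that $w''-\mu w$ is holomorphic in $Q$ for some constant $\mu$. Solving this differential equation shows that $w$ is holomorphic in $Q$. Thus $V\in\mathcal A$, and then $U\in\mathcal A$.

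It follows that $f'(x+y)=(\partial_x+\partial_y)V=\partial_x^kW$ for some $k$ and $W$ as above. Therefore $\int\varphi(x)f'(x+y)\,dx$ is holomorphic in $Q$ for every $\varphi\in C_c^k(I')$. Fix $x_0\in I'$. By cutting off $(x-x_0)_+^{k+1}/(k+1)!$, the point mass at $x_0$ can be written as $\varphi_1^{(k+2)}+\varphi_2$ with $\varphi_1,\varphi_2\in C_c^k(I')$. The derivatives on $\varphi_1$ can be transferred to $y$, so $f'(x_0+y)$ is holomorphic in $Q$. The same argument applies to $g$. Finally let $N\to\infty$ and $\rho\to a/c$. □

**Proof of Lemma 5.1:** Let $W=(Y_1-r(x))K_h(X_1-x)$. Since $K_h\to0$ uniformly outside each neighborhood of 0, a change of variables gives

$$h\operatorname{var}W\to\sigma^2(x)f(x)\int K^2,\qquad E|W|^\delta=O(h^{1-\delta}).$$

By Liapunov's theorem, $\sqrt{nh}\,Z_n$ has the corresponding normal limit. Similarly $\hat f(x)\to f(x)$ in probability. The last assertion now follows from (3.1).

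Put $T_n=1/h_n$. By Assumption 2, $T_n=O((\log n)^D)$, so $Z_n=o_p(n^{-\gamma})$. By (3.1), $\hat r(x)-r(x)=O_p(n^{-\gamma})$ if and only if $b_x(h_n)=O(n^{-\gamma})$.

Assumption 2 also gives $T_n-T_{n-1}=O((\log n)^D/n)$. The function $T\mapsto b_x(1/T)=T\int K(Ty)G_x(y)\,dy$ has derivative bounded by $\|(uK)'\|_\infty\|G_x\|_1$. Hence $b_x(h_n)=O(n^{-\gamma})$ is equivalent to (5.1). □

**Proof of Theorem 5.1:** For $h_n=\kappa/\log n$, condition (5.1) says that $b_x(h)=O(e^{-\gamma\kappa/h})$. The statements about $\gamma_x$ follow from Theorems 4.1 and 4.2. If $\kappa>2c\bar\rho_x$, then $\gamma_x<1/2$, so (5.2) fails. If $\kappa<2c\underline\rho_x$, Theorem 4.1(b) gives $b_x(h_n)=o(n^{-1/2})$, so (5.2) holds. □

**Proof of Theorem 5.2:** Changing finitely many terms, we may assume that $h_n$ is nonincreasing. Let $n_k=\lceil e^k\rceil$. By condensation, $\sum h_n/n$ and $\sum h_{n_k}$ converge or diverge together.

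(a) We use Ingham's construction [8]. Choose a nonincreasing positive sequence $d_k$ with $\sum d_k\le1/4$ and $d_k/h_{n_{k-1}}\to\infty$. Let $\lambda$ be the convolution of the indicator of $[-3/4,3/4]$ with all the uniform distributions on $[-d_k,d_k]$. Then $\lambda=1$ on $[-1/2,1/2]$, $\lambda=0$ outside $[-1,1]$, and

$$K(u)=\frac{\sin(3u/4)}{\pi u}\prod_{k\ge1}\frac{\sin(d_ku)}{d_ku},\qquad|K(u)|\le\frac{\min\{1,(d_k|u|)^{-k}\}}{\pi|u|}\quad\text{for all }k.$$

So $\lambda$ is smooth, and $\int|u^{k-1}K(u)|\,du\le2d_k^{1-k}$ for $k\ge2$.

If $G_x$ is analytic near 0, then (8.4) holds with $M_k=C\eta^{-k}$ for some $\eta>0$. Using it with $k-1$ in place of $k$,

$$|b_x(h)|\le C\Big(\frac h{\eta d_k}\Big)^{k-1}+C\Big(\frac h{\eta d_k}\Big)^k .$$

For large $k$ and $n_{k-1}\le n<n_k$, we have $h_n/(\eta d_k)\le1/e$. Hence $b_x(h_n)=O(1/n)$, and Lemma 5.1 gives (5.2).

(b) Let $G$ be admissible, and suppose that its bias satisfies (5.1) for some $\gamma>0$. Since $b$ is bounded, $A_k^k\le C\sup_nn^{-\gamma}T_n^k$. For $n\le n_k$ we have $T_n\le T_{n_k}$. For large $k$ and $n>n_k$, Assumption 2 gives $T_n\le T_{n_k}v^D$, where $v=(\log n)/k$. Therefore

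$$A_k\le C\,T_{n_k}\max\Big\{1,\ \sup_{v\ge1}v^De^{-\gamma v}\Big\},$$

and so $\sum1/A_k=\infty$. Now apply Theorem 4.3 to $G_x$ for the first assertion, and to the difference of the two functions $G_x$ for the second. □

**Proof of Theorem 6.1:** Davydov's inequality (Hall and Heyde [7]) states that $|\operatorname{cov}[W,W']|\le8\alpha(i)^{1-2/\delta}\|W\|_\delta\|W'\|_\delta$ for functions $W,W'$ of observations $i$ steps apart. Since $|K_h|\le C/h$, the variances of $Z_n$ and $\hat f(x)$ are $O(1/(nh_n^2))$. Hence $\hat f(x)\to f(x)$ in probability, and $Z_n=o_p(n^{-\gamma})$ for all $\gamma<1/2$. Apart from the normal limit of $Z_n$, these are the only consequences of Assumption 3 used above. □

**Proof of Corollary 6.1:** The density $f(u)=(2\pi)^{-1/2}E\exp\{-(u-r(X_1))^2/2\}$ is entire, bounded in every strip, and positive on $\mathbb R$. By the preceding proof, the equivalence in Lemma 5.1 holds. Thus $b_x(h)=O(e^{-\gamma\kappa/h})$ at each point of the interval. By Theorem 4.4, $g$ extends to $S_{\gamma\kappa/c}$, and $r=g/f$. □
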